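\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\Proj}{\mathsf{Proj}_\Theta}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of the convergence rate of\\ optimised adaptive importance samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimised adaptive importance samplers (OAIS) tune a proposal by stochastic gradient descent on its $\chi^2$-divergence from the target. The main theorem of Akyildiz and M\'iguez bounds their mean squared error (MSE), after $t$ iterations with $N$ samples each, by $4\|\varphi\|_\infty^2\rho^\star/N+\mathcal{O}(1/(\sqrt{t}N))$, where $\varphi$ is the test function and $\rho^\star-1$ is the least attainable divergence. We prove this bound in less than a page, from the inequality $e^u\ge 1+u$, the variance of a sample mean and one telescoping sum. The explicit constants of the original statement need a qualification. They involve an unspecified upper bound $G_R$ on a gradient. We obtain them exactly as printed for all $t$ and $N$ when $G_R$ is suitably chosen, and for every choice of $G_R$ when $t$ is large. A counterexample shows that they are not valid for every $G_R$ and every $t$.
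\end{abstract}

\section{Introduction}

Adaptive importance sampling (AIS) estimates expectations under a target distribution by weighting samples from a proposal that is improved as the computation proceeds. A natural criterion for the improvement is the second moment $R(\theta)$ of the weights, where $\theta$ is the parameter of the proposal. This moment controls the error of the self-normalised estimator \citep{agapiou}, and it is convex in $\theta$ when the proposals form an exponential family \citep{ryu}.

\citet{am} combined these two facts to analyse the samplers they named OAIS. Their main result (Theorem~6; we use the numbering of the arXiv version) concerns projected stochastic gradient descent (SGD) with step-sizes $\gamma_k=\beta/\sqrt{k}$ and averaged iterates. In the notation recalled below, it reads
\begin{equation}\label{eq:AM}
\MSE_{t,N}\le \frac{C_1}{\sqrt{t}N}+\frac{C_2}{\sqrt{t}N^2}+\frac{C_3}{\sqrt{t}N}+\frac{C_4}{N},
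\end{equation}
with constants independent of $t$ and $N$, which are given as
\begin{equation}\label{eq:const}
C_1=\frac{c_\varphi\bE\|\theta_0-\theta^\star\|^2}{2\beta Z_\pi^2},\quad
C_2=\frac{c_\varphi\beta c_R d_\theta D_\Pi}{Z_\pi^2},\quad
C_3=\frac{c_\varphi\beta G_R^2}{Z_\pi^2},\quad
C_4=c_\varphi\rho^\star .
\end{equation}
Here $\theta^\star$ minimises $R$, $c_R$ is an unspecified finite constant, and $G_R$ is a constant, assumed to exist, that exceeds $\sup_\theta\|\nabla R(\theta)\|$.

Later analyses of OAIS with other optimisers \citep{akyildiz,perello} keep the same design, inserting a rate from the optimisation literature into the importance sampling bound. The shortest route to \eqref{eq:AM} that we know from the literature joins the bound of \citet[Theorem~2.1]{agapiou} to the argument of \citet[Theorems~1 and~2]{ryu}. That argument proves convexity through H\"older's inequality and composition rules, and differentiates the second moment under the integral sign. It then treats the distance recursion of \citet{zinkevich} by summation by parts and a comparison with an integral.

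In this work, we shorten that route. The analysis never needs to know that the mean update direction is the gradient of a convex function. It only needs this direction to define a supporting plane of $R$, which follows from a single use of $e^u\ge1+u$. This removes both the convexity proof and the differentiation of $R$. The variance of a sample mean controls the estimator and the update alike, so the external moment inequality and the bounded-gradient assumption of \citet{am} are not needed. Finally, the recursion is written so that all its terms are summed at once. The error decomposition of \citet{agapiou} and the distance recursion are retained. We prove both and claim no novelty for them.

One part of the original statement cannot be proved, because it is false: \eqref{eq:const} is not valid for \emph{every} admissible $G_R$ and \emph{every} $t$. Appendix~A.6 of \citet{am} bounds a sum $\sum_{k\le t}(a_{k-1}-a_k)/\gamma_k$, where the $a_k$ are mean squared distances to $\theta^\star$, by $a_0/\gamma_t$. This is justified when the $a_k$ decrease, which they need not do. The difficulty is known in online learning \citep{orabona}, and \citet{ou} show that it costs averaged, unprojected SGD a factor $\log t$. Their example is driven by gradient noise, whose effect might here be absorbed into $c_R$. We give an importance sampling example that persists as the noise vanishes. Like the hard instances of \citet{harvey}, it activates one new coordinate per step.

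Sec.~\ref{sec:back} collects the facts we need about importance sampling and Sec.~\ref{sec:alg} recalls the sampler. Sec.~\ref{sec:an} contains the main theorem and the discussion of its constants, and Sec.~\ref{sec:conc} concludes. The main theorem relies only on Appendices~\ref{app:is}--\ref{app:sgd}.

\subsection*{Notation}

Densities are taken with respect to Lebesgue measure on $\sX\subseteq\bR^{d_x}$, and $(f,q)=\int f(x)q(x)\,\md x$. The test function $\varphi:\sX\to\bR$ is bounded and measurable, and $c_\varphi=4\|\varphi\|_\infty^2$. The Euclidean norm is $\|\cdot\|$. The parameter set $\Theta\subset\bR^{d_\theta}$ is compact and convex, with diameter $D$, and $\Proj$ is the Euclidean projection onto it.

\section{Background}\label{sec:back}

\subsection{Importance sampling}

Let $\pi=\Pi/Z_\pi$ be the target density, where $0<Z_\pi=\int\Pi(x)\,\md x<\infty$. For $\theta\in\Theta$, let $q_\theta$ be a proposal density that is positive wherever $\Pi$ is. Put
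\[
W_\theta=\Pi/q_\theta,\qquad R(\theta)=(W_\theta^2,q_\theta),\qquad \rho(\theta)=R(\theta)/Z_\pi^2 .
\]
As in \citet{am}, $R$ and $\rho$ are finite on $\Theta$. Their infima over $\Theta$ are $R^\star$ and $\rho^\star$. From independent draws $x^{(1)},\dots,x^{(N)}\sim q_\theta$, one forms the self-normalised estimator
\[
(\varphi,\pi_\theta^N)=\frac{\sum_{i=1}^N W_\theta(x^{(i)})\varphi(x^{(i)})}{\sum_{i=1}^N W_\theta(x^{(i)})},
\]
which we set to $0$ if all the weights vanish. Recall that the mean $\bar Y$ of $N$ independent copies of a square-integrable random vector $Y$ satisfies
\begin{equation}\label{eq:var}
\bE\|\bar Y-\bE Y\|^2=\bE\|\bar Y\|^2-\|\bE Y\|^2\le \bE\|Y\|^2/N .
\end{equation}
This yields the bound of \citet{agapiou}.

\begin{lem}\label{lem:is}
For every $\theta\in\Theta$, we have $\bE[((\varphi,\pi)-(\varphi,\pi_\theta^N))^2]\le c_\varphi\rho(\theta)/N$.
\end{lem}
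\begin{proof}
See Appendix~\ref{app:is}.
\end{proof}

\subsection{Exponential family proposals}

The sampler is driven by the following function and its mean:
\[
H_\theta(x)=-W_\theta^2(x)\,\nabla_\theta\log q_\theta(x),\qquad g(\theta)=(H_\theta,q_\theta).
\]
The case of principal interest is the exponential family
\begin{equation}\label{eq:exp}
q_\theta(x)=\exp(\theta^\top T(x)-A(\theta))\,h(x),
\end{equation}
where $A$ is the log-normaliser and $\Theta$ lies in the interior of $\{A<\infty\}$. On that interior one has the standard identity $\nabla A(\theta)=(T,q_\theta)$, so $H_\theta=W_\theta^2\,((T,q_\theta)-T)$.

\begin{lem}\label{lem:tan}
Let $q_\theta$ be given by \eqref{eq:exp}, with $H_\theta$ integrable under $q_\theta$ for each $\theta\in\Theta$. Then
\begin{equation}\label{eq:tan}
R(\theta')\ge R(\theta)+g(\theta)^\top(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in\Theta .
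\end{equation}
Moreover, $g(\theta)=\nabla R(\theta)$ wherever $R$ is differentiable.
\end{lem}
\begin{proof}
See Appendix~\ref{app:tan}.
\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is Algorithm~3 of \citet{am}. Each sampling step uses fresh draws, and the initial point may be random. The quantity to be bounded is
\[
\MSE_{t,N}=\bE\Big[\big((\varphi,\pi)-(\varphi,\pi^N_{\bar\theta_t})\big)^2\Big].
\]

\begin{algorithm}[ht]
\caption{OAIS with averaged SGD iterates}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta_0\in\Theta$ and $\beta>0$.
\For{$t\ge1$}
\State Set $\bar\theta_t=\frac1t\sum_{k=0}^{t-1}\theta_k$ and output $(\varphi,\pi^N_{\bar\theta_t})$, using $N$ draws from $q_{\bar\theta_t}$.
\State Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $q_{\theta_{t-1}}$ and set $\tilde g_t=\frac1N\sum_{i}H_{\theta_{t-1}}(x_t^{(i)})$.
\State Set $\theta_t=\Proj(\theta_{t-1}-\gamma_t\tilde g_t)$, where $\gamma_t=\beta/\sqrt t$.
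\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:an}

\subsection{Convergence rate with averaged iterates}

We make two assumptions, both contained in the setting of \citet{am}. The first is their Assumption~4.

\begin{assumption}\label{ass:mom}
The components of $H_\theta$ satisfy $D_\Pi:=\frac{1}{d_\theta}\sum_{j=1}^{d_\theta}\sup_{\theta\in\Theta}(H_{\theta,j}^2,q_\theta)<\infty$.
\end{assumption}

\begin{assumption}\label{ass:tan}
Inequality \eqref{eq:tan} holds.
\end{assumption}

\begin{rem}
For exponential families, Assumption~\ref{ass:tan} follows from Assumption~\ref{ass:mom} by Lemma~\ref{lem:tan}. For other families, it follows from the standing hypotheses of \citet{am}, namely that $R$ is convex and that $\tilde g_t$ is unbiased for $\nabla R(\theta_{t-1})$. $\square$
\end{rem}

Assumption~\ref{ass:mom} gives $G:=\sup_{\theta\in\Theta}\|g(\theta)\|\le\sqrt{d_\theta D_\Pi}$. By \eqref{eq:tan}, $R$ is then $G$-Lipschitz on $\Theta$, so its set of minimisers $\Theta^\star$ is nonempty and compact. Define
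\[
M^2=G^2+\frac{d_\theta D_\Pi}{N},\qquad a_k=\bE\big[\dist(\theta_k,\Theta^\star)^2\big],\qquad
\Delta_t=\sum_{k=1}^t\frac{\sqrt k-\sqrt{k-1}}{\sqrt t}\,a_{k-1}.
\]
Since $\Delta_t$ is a weighted average of $a_0,\dots,a_{t-1}$, we have $\Delta_t\le D^2$. The same weighted sum occurs in the proof of \citet[Theorem~2]{ryu}.

\begin{lem}\label{lem:sgd}
Under Assumptions~\ref{ass:mom} and~\ref{ass:tan}, for all $t,N\ge1$,
\[
\bE[R(\bar\theta_t)]\le R^\star+\frac{1}{\sqrt t}\Big(\frac{\Delta_t}{2\beta}+\beta M^2\Big).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:sgd}.
\end{proof}

The main theorem follows at once.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:mom} and~\ref{ass:tan}, for all $\beta>0$ and all $t,N\ge1$,
\begin{equation}\label{eq:main}
\MSE_{t,N}\le\frac{c_\varphi}{Z_\pi^2\sqrt tN}\Big(\frac{\Delta_t}{2\beta}+\frac{\beta d_\theta D_\Pi}{N}+\beta G^2\Big)+\frac{c_\varphi\rho^\star}{N}.
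\end{equation}
In particular, \eqref{eq:AM} holds for all $t$ and $N$, with $c_R=1$, in both of the following forms:
\begin{itemize}
\item[(i)] with the constants \eqref{eq:const} unchanged, for any $G_R>\sqrt{G^2+D^2/(2\beta^2)}$;
\item[(ii)] with $D^2$ in place of $\bE\|\theta_0-\theta^\star\|^2$ in $C_1$, for any $G_R\ge G$.
\end{itemize}
\end{thm}
\begin{proof}
Lemma~\ref{lem:is}, applied conditionally on $\bar\theta_t$, gives $\MSE_{t,N}\le c_\varphi\bE[R(\bar\theta_t)]/(Z_\pi^2N)$. Lemma~\ref{lem:sgd} then gives \eqref{eq:main}, and both forms follow from $\Delta_t\le D^2$.
\end{proof}

\begin{rem}
The result also covers a normalised target \citep[Theorem~5]{am}. Take $\Pi=\pi$ and note that the unbiased estimator, called $U$ in Appendix~\ref{app:is}, obeys the bound of Lemma~\ref{lem:is} as well. $\square$
\end{rem}

\subsection{Dependence on the initial distance}

It remains to ask whether the constants \eqref{eq:const} are valid when $G_R$ is close to $G$. They are, after an initial period.

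\begin{prop}\label{prop:late}
Let Assumptions~\ref{ass:mom} and~\ref{ass:tan} hold and let $G_R>G$. There is a $t_0$, independent of $N$ and $\varphi$, such that \eqref{eq:AM} holds with the constants \eqref{eq:const} and $c_R=1$ for all $t\ge t_0$ and $N\ge1$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:late}.
\end{proof}

The initial period cannot be removed, even at the price of a universal factor.

\begin{thm}\label{thm:counter}
For every $K\ge1$ there exist a target and an exponential family satisfying Assumptions~\ref{ass:mom} and~\ref{ass:tan}, with $R$ smooth, and choices of $\theta_0$, $\beta$, $t$, $\varphi$ and $G_R>G$, such that the constants \eqref{eq:const} satisfy
\[
\liminf_{N\to\infty}N\,\MSE_{t,N}>K\Big(\frac{C_1+C_3}{\sqrt t}+C_4\Big).
\]
Hence \eqref{eq:AM} fails with these constants for all large $N$, whatever the value of $c_R$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:counter}.
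\end{proof}

\begin{rem}
The failure comes from the decreasing step-sizes. If $t$ is fixed in advance and $\gamma_k=\beta/\sqrt t$ for all $k\le t$, then recursion \eqref{eq:step} below telescopes as it stands. In that case \eqref{eq:AM} holds with the constants \eqref{eq:const} and $c_R=1$ for every $G_R\ge G$. $\square$
\end{rem}

\section{Conclusions}\label{sec:conc}

We have derived the $\mathcal{O}(1/(\sqrt tN)+\rho^\star/N)$ bound for OAIS from a supporting-plane inequality, the variance of a sample mean and a telescoping sum. The rate and the limiting term $c_\varphi\rho^\star/N$ of \citet{am} hold for every $\beta>0$, with no additional hypotheses. The transient term, however, is controlled by an average of the squared distances along the trajectory, and the initial distance cannot take its place in general.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:is}}\label{app:is}

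Write $m=(\varphi,\pi_\theta^N)$ and $w=\pi/q_\theta$, and let $U$ and $V$ be the sample means of $w\varphi$ and $w$. Then $U=mV$, $\bE U=(\varphi,\pi)$ and $\bE V=1$, so
\[
m-(\varphi,\pi)=(U-\bE U)-m\,(V-\bE V).
\]
By \eqref{eq:var} and $|m|\le\|\varphi\|_\infty$, each of the two terms has $L_2$ norm at most $\|\varphi\|_\infty\sqrt{\rho(\theta)/N}$. The triangle inequality gives the claim. $\square$

\subsection{Proof of Lemma~\ref{lem:tan}}\label{app:tan}

If $h(x)>0$ and $A(\theta')<\infty$, then $e^u\ge1+u$ gives
\[
\frac{q_\theta(x)}{q_{\theta'}(x)}=\int e^{(\theta'-\theta)^\top(T(y)-T(x))}q_\theta(y)\,\md y\ \ge\ 1+(\theta'-\theta)^\top\big((T,q_\theta)-T(x)\big).
\]
Multiplying by $\Pi^2(x)/q_\theta(x)$ and integrating in $x$ gives \eqref{eq:tan}. The inequality holds for all $\theta'$ in a neighbourhood of $\theta$ in $\bR^{d_\theta}$, which implies the last assertion. $\square$

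\subsection{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

Condition on $\theta_{k-1}=\theta$ and let $\theta^\star$ be a point of $\Theta^\star$ nearest to $\theta$. Then $\tilde g_k$ has mean $g(\theta)$ and, by \eqref{eq:var}, mean squared norm at most $M^2$. Projecting onto $\Theta$ does not increase the distance to $\theta^\star$, so
\[
\bE\big[\dist(\theta_k,\Theta^\star)^2\,\big|\,\theta_{k-1}=\theta\big]\le\|\theta-\theta^\star\|^2-2\gamma_k\,g(\theta)^\top(\theta-\theta^\star)+\gamma_k^2M^2 .
\]
By \eqref{eq:tan}, $g(\theta)^\top(\theta-\theta^\star)\ge R(\theta)-R^\star$. With $r_k=\bE[R(\theta_k)]-R^\star$, we obtain
\begin{equation}\label{eq:step}
2\gamma_kr_{k-1}\le a_{k-1}-a_k+\gamma_k^2M^2 .
\end{equation}
Multiply by $\sqrt k$ and use $1/\sqrt k\le2(\sqrt k-\sqrt{k-1})$:
\[
2\beta r_{k-1}\le\big(\sqrt{k-1}\,a_{k-1}-\sqrt k\,a_k\big)+\big(\sqrt k-\sqrt{k-1}\big)\big(a_{k-1}+2\beta^2M^2\big).
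\]
Summing over $1\le k\le t$ gives $2\beta\sum_{k<t}r_k\le\sqrt t\,(\Delta_t+2\beta^2M^2)$. Finally, averaging \eqref{eq:tan} over $\theta'=\theta_0,\dots,\theta_{t-1}$ with $\theta=\bar\theta_t$ gives $R(\bar\theta_t)\le\frac1t\sum_{k<t}R(\theta_k)$, and the lemma follows. $\square$

\subsection{Proof of Proposition~\ref{prop:late}}\label{app:late}

By \eqref{eq:main}, it suffices that $\Delta_t\le2\beta^2(G_R^2-G^2)$. Each weight in the average $\Delta_t$ tends to $0$ as $t\to\infty$, and $a_k\le D^2$. It is therefore enough to show that $a_k\to0$ uniformly in $N$.

Fix $\varepsilon>0$. The continuous function $R-R^\star$ is positive on the compact set $\{\theta\in\Theta:\dist(\theta,\Theta^\star)^2\ge\varepsilon\}$. Hence there is a $\mu>0$ with $R(\theta)-R^\star\ge\mu\,(\dist(\theta,\Theta^\star)^2-\varepsilon)$ on all of $\Theta$, and so $r_k\ge\mu(a_k-\varepsilon)$. As $M^2\le2d_\theta D_\Pi$, there is a $k_0$, independent of $N$, such that $2\mu\gamma_k\le1$ and $\gamma_kM^2\le2\mu\varepsilon$ for $k\ge k_0$. For these $k$, \eqref{eq:step} gives
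\[
a_k-2\varepsilon\le(1-2\mu\gamma_k)(a_{k-1}-2\varepsilon).
\]
Thus $a_k\le2\varepsilon+D^2\prod_{j=k_0}^k(1-2\mu\gamma_j)$, and the product tends to $0$ because $\sum_j\gamma_j=\infty$. $\square$

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

The iterates will start next to the minimiser, be pushed away from it along the vertices of a simplex, and then return slowly.

\paragraph{The parameter set.}
Choose $\kappa$ with $e^\kappa>108K$ and put $B=4\kappa e^{4\kappa}$. Choose $n$ with $S:=\sum_{j=1}^n1/j\ge4B$, so that $n\ge4B>10$. Set $t=n^4$ and $\beta=1/\sqrt t$. One further parameter $L$ will be taken large, with all of these fixed.

Let $e_1,\dots,e_n$ be the standard basis of $\bR^n$, and put $e_0=e_{n+1}=0$. Let $\Theta$ be the simplex with vertices $v_k=\sum_{j=1}^ke_j/\sqrt j$, $0\le k\le n$, and let $\theta_0=v_0=0$. The barycentric coordinates of $\Theta$ are
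\[
\lambda_0(\theta)=1-e_1^\top\theta,\qquad\lambda_k(\theta)=\big(\sqrt k\,e_k-\sqrt{k+1}\,e_{k+1}\big)^\top\theta\quad(1\le k\le n).
\]
For $1\le k\le n$, define $E_k=\exp(L(\lambda_{k-1}-\lambda_k-1))$ and
\[
b_k=\frac{2}{\sqrt k}\nabla(\lambda_{k-1}-\lambda_k)=\frac{2}{\sqrt k}\big(\sqrt{k-1}\,e_{k-1}-2\sqrt k\,e_k+\sqrt{k+1}\,e_{k+1}\big).
\]
Then $\|b_k\|^2\le24$, and
\begin{equation}\label{eq:E}
E_k(v_{k-1})=1,\qquad E_k\le e^{-L(1-\lambda_{k-1})}\le1\ \text{ on }\Theta .
\end{equation}
Let $\psi(\theta)=4\kappa\,v_n^\top\theta/S$. Since $v_n^\top v_k=\|v_k\|^2$ and $\|v_n\|^2=S$, we have $0\le\psi\le4\kappa$ on $\Theta$, with $\psi=0$ only at $v_0$. Finally, set
\[
F=1+e^\psi+\frac{2\sqrt t}{L}\sum_{k=1}^n\frac{E_k}{\sqrt k},\qquad\text{so that}\qquad\nabla F=e^\psi\nabla\psi+\sqrt t\sum_{k=1}^nE_kb_k .
\]

\paragraph{The sampling problem.}
We can write $F=\sum_{j=0}^{n+1}e^{\ell_j}$, with each $\ell_j$ affine and $\ell_0=0$. On $\sX=[0,n+2)$, define $q_\theta(x)=e^{\ell_j(\theta)}/F(\theta)$ for $x\in[j,j+1)$. This has the form \eqref{eq:exp}, with $A=\log F$ and with $T=\nabla\ell_j$ and $h=e^{\ell_j(0)}$ on $[j,j+1)$. Let $\Pi$ be the indicator of $[0,1)$. Then $Z_\pi=1$ and $R=\rho=F$. The function $H_\theta(x)=\Pi(x)F(\theta)\nabla F(\theta)$ is bounded on $\Theta\times\sX$, so both assumptions hold, and $g=\nabla F$. Take $\varphi=1$ on $[0,1/2)$ and $\varphi=-1$ elsewhere. Then $c_\varphi=4$ and $(\varphi,\pi)=0$.

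\paragraph{The constants.}
At each point of $\Theta$, at most one barycentric coordinate exceeds $1/2$. By \eqref{eq:E}, therefore, $\sum_kE_k\le1+ne^{-L/2}$. Also $\|e^\psi\nabla\psi\|\le B/\sqrt S\le\sqrt t/10$ on $\Theta$. Since $\sqrt{24}+1/10<5$, the choice $G_R=5\sqrt t$ exceeds $G$ for large $L$.

As $L\to\infty$, $F\to1+e^\psi$ uniformly on $\Theta$. Hence $\rho^\star\to2$, and all minimisers $\theta^\star$ tend to $v_0=0$. It follows that
\begin{equation}\label{eq:108}
\frac{C_1+C_3}{\sqrt t}+C_4=2\|\theta^\star\|^2+100+4\rho^\star\longrightarrow108 .
\end{equation}

\paragraph{The first $n$ noise-free steps.}
Define $\vartheta_0=0$ and $\vartheta_k=\Proj(\vartheta_{k-1}-\gamma_k\nabla F(\vartheta_{k-1}))$, where $\gamma_k=1/\sqrt{tk}$. For $1\le k\le n$, put $y_k=v_{k-1}-\gamma_k\nabla F(v_{k-1})$. By \eqref{eq:E}, as $L\to\infty$,
\[
y_k-v_k\longrightarrow-\frac{e_k+b_k}{\sqrt k}-\gamma_ke^{\psi(v_{k-1})}\nabla\psi .
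\]
For $j\ne k$, the definition of $b_k$ gives
\[
-\frac{(e_k+b_k)^\top(v_j-v_k)}{\sqrt k}=\frac{\mathbf 1_{\{j<k\}}}{k}-\frac{2\,(1+\mathbf 1_{\{j=k-1\}})}{k}\le-\frac1n,
\]
whereas $\gamma_ke^{\psi(v_{k-1})}|\psi(v_j)-\psi(v_k)|\le B/n^2\le1/(4n)$. So for large $L$ we have $(y_k-v_k)^\top(v_j-v_k)\le0$ for every $j$, which means that $\Proj(y_k)=v_k$. Thus $\vartheta_k=v_k$ for all $k\le n$.

\paragraph{The remaining noise-free steps.}
Define $\tau_n=1$ and $\tau_k=\tau_{k-1}-\gamma_k(4\kappa/S)e^{4\kappa\tau_{k-1}}$ for $n<k\le t$. Since $\sum_{k\le t}\gamma_k\le2$, the total decrease is at most $2B/S\le1/2$, so $\tau_k\in[1/2,1]$.

We claim that $\vartheta_k\to\tau_kv_n$ as $L\to\infty$, for $n\le k\le t$. This holds for $k=n$. Suppose it holds for $k-1$. At the point $\tau_{k-1}v_n$, the coordinates $\lambda_0,\dots,\lambda_{n-1}$ are all at most $1/2$, so \eqref{eq:E} gives $E_j(\vartheta_{k-1})\to0$ for every $j$. Therefore $\vartheta_{k-1}-\gamma_k\nabla F(\vartheta_{k-1})\to\tau_kv_n\in\Theta$, and the claim follows by continuity of $\Proj$.

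Put $\bar\vartheta_t=\frac1t\sum_{k<t}\vartheta_k$. As $\psi$ is linear and nonnegative on $\Theta$, we get $\liminf_{L\to\infty}\psi(\bar\vartheta_t)\ge2\kappa(t-n)/t>\kappa$. By \eqref{eq:108}, we can now fix $L$ so large that $G_R>G$ and
\begin{equation}\label{eq:gap}
F(\bar\vartheta_t)>e^\kappa>K\Big(\frac{C_1+C_3}{\sqrt t}+C_4\Big).
\end{equation}

\paragraph{The limit $N\to\infty$.}
By \eqref{eq:var}, $\tilde g_k-\nabla F(\theta_{k-1})\to0$ in $L_2$. Since $\nabla F$ and $\Proj$ are continuous, induction on $k$ gives $\theta_k\to\vartheta_k$ in probability, and hence $\bar\theta_t\to\bar\vartheta_t$ in probability.

Let $J$ be the number of the $N$ draws from $q_{\bar\theta_t}$ that fall in $[0,1)$. Given $\bar\theta_t$, it is binomial with success probability $1/F(\bar\theta_t)$, so $J/N\to1/F(\bar\vartheta_t)$ in probability. Given $\bar\theta_t$ and a value $J\ge1$, the estimator is the mean of $J$ independent fair signs, and its mean square is $1/J$. Fatou's lemma gives
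\[
\liminf_{N\to\infty}N\,\MSE_{t,N}\ge\liminf_{N\to\infty}\bE\Big[\frac NJ\,\mathbf 1_{\{J\ge1\}}\Big]\ge F(\bar\vartheta_t).
\]
Together with \eqref{eq:gap}, this proves the stated inequality. The $C_2$ term of \eqref{eq:AM} is $\mathcal{O}(N^{-2})$, so no value of $c_R$ can compensate. $\square$

\begin{thebibliography}{9}

\bibitem[Agapiou et~al.(2017)]{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[Akyildiz(2022)]{akyildiz}
\"O.~D. Akyildiz.
Global convergence of optimized adaptive importance samplers.
arXiv:2201.00409, 2022.

\bibitem[Akyildiz and M\'iguez(2021)]{am}
\"O.~D. Akyildiz and J.~M\'iguez.
Convergence rates for optimised adaptive importance samplers.
\emph{Statistics and Computing}, 31(2), 2021. arXiv:1903.12044.

\bibitem[Harvey et~al.(2019)]{harvey}
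N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, pages 1579--1613, 2019.

\bibitem[Orabona and P\'al(2018)]{orabona}
F.~Orabona and D.~P\'al.
Scale-free online learning.
\emph{Theoretical Computer Science}, 716:50--69, 2018.

\bibitem[Ou and Wang(2026)]{ou}
W.~Ou and X.~Wang.
Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds.
arXiv:2609.32729, 2026.

\bibitem[Perello and Akyildiz(2023)]{perello}
C.~A.~C.~C. Perello and \"O.~D. Akyildiz.
Adaptively optimised adaptive importance samplers.
arXiv:2307.09341, 2023.

\bibitem[Ryu and Boyd(2014)]{ryu}
E.~K. Ryu and S.~P. Boyd.
Adaptive importance sampling via stochastic convex programming.
arXiv:1412.4845, 2014.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
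In \emph{International Conference on Machine Learning}, pages 928--936, 2003.

\end{thebibliography}

\end{document}
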